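\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Polar Coded Computing over the Reals:\\ Stable and Fast Decoding from Almost Every Set of $k$ Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code for distributed computing should finish as early as an MDS code, be cheap to decode, and be numerically stable. We show that, for linear jobs with random stragglers and any fixed rate, real polar codes with the $2\times2$ Hadamard kernel meet all three requirements asymptotically, given a new information set and a new decoder. With an outer code on $\polylog n$ of the $n$ indices, \emph{(i)} the first $k$ workers suffice except with superpolynomially small probability, so the normalized gap in average execution time to MDS codes is $n^{-\omega(1)}$; \emph{(ii)} decoding takes $n\polylog n$ operations on the workers' outputs, after $n^{3/2}\polylog n$ scalar operations that depend only on which workers have finished; and \emph{(iii)} with probability $0.99$, the recovery matrix has condition number $O(n\log n)$ and the decoder loses $O(\log n)$ bits of precision. Without the outer code, the same decoder gives a gap of $(\polylog n)/n$. For polar codes under successive cancellation decoding, the known bounds on the gap are $O(n^{-1/\mu})$, with $\mu\approx3.63$, and roughly $O(n^{-1/2})$ with large kernels.
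\end{abstract}

\section{Introduction}

Coded computing protects a distributed job against slow workers, or stragglers. The job is split into $k$ tasks, these are encoded into $n$ tasks, and the master recovers the result as soon as a decodable set of workers has answered \cite{lee}. No linear code can stop before $k$ answers, and maximum distance separable (MDS) codes stop exactly then. Since the data are usually real and $n$ may be large, the cost of decoding and its sensitivity to rounding matter as well.

The known constructions give up one of these properties. Polynomial codes \cite{yu} are MDS and have fast decoders, but real Vandermonde matrices are exponentially ill conditioned \cite{pan}. The variants in \cite{fahim,rt} have polynomial bounds on the condition number when the number of stragglers is constant. Dense random codes are typically well conditioned \cite{edelman,rkrp,sjm}, but they are decoded by solving a dense system. LT codes \cite{luby,mallick} are fast, but their guarantee requires more than $\sqrt k$ additional answers. Soleymani, Jamali and Mahdavifar \cite{sjm} measured such losses by the gap between the normalized average execution time of a code and that of an MDS code, and they bounded this gap by $O(\log n/n)$ for random $\pm1$ codes.

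Polar codes \cite{arikan} were brought to coded computing in \cite{bp,pilanci,bp2} because of their low complexity. Fathollahi and Mondelli \cite{fm} proved that, under successive cancellation (SC) decoding, their gap is $O(n^{-1/\mu})$, where $\mu\approx3.63$ is the scaling exponent, and that large kernels reduce it to $O(n^{-1/(2+\delta)})$. They conjectured the rates $n^{-2/\mu}$ and $n^{-1}$, respectively. Recently, Reed--Muller codes were shown to have gap to capacity $n^{-1/2+o(1)}$ on the erasure channel \cite{hkmu}. That result concerns optimal decoding over $\mathbb F_2$ and does not address speed or conditioning. For random subsets of structured frames, conditioning is controlled at a constant distance from the square case \cite{spikes}, and the limiting spectrum is known \cite{hzg,kunisky}. We are not aware of a code that is proved to be fast, stable and decodable from $k+o(\sqrt k)$ answers when a constant fraction of the workers straggle.

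This paper shows that real polar codes with a $2\times2$ kernel can have all these properties. Throughout, the job is linear, the rate is bounded away from $0$ and $1$, and the workers finish in a uniformly random order. The results are the following.
\begin{itemize}
\item Section \ref{sec:con} gives a randomized choice of the information set, an outer code of polylogarithmic length, and a decoder. The decoder performs $n\polylog n$ operations on the workers' outputs, after $n^{3/2}\polylog n$ scalar operations (Lemma \ref{lem:dec}).
\item Section \ref{sec:avg} proves that the first $k$ answers suffice except with probability $n^{-\omega(1)}$ (Theorem \ref{thm:main}), so the gap to MDS codes is $n^{-\omega(1)}$ (Corollary \ref{cor:gap}). With no outer code the gap is $(\polylog n)/n$ (Corollary \ref{cor:plain}). This is smaller than $n^{-2/\mu}$, and it is within a polylogarithmic factor of the rate conjectured in \cite{fm} for large kernels.
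\item Section \ref{sec:stab} proves that the $k\times k$ recovery matrix typically has condition number $O(n\log n)$, one logarithm above a Gaussian matrix \cite{edelman}, and that the decoder amplifies its rounding errors only polynomially (Theorem \ref{thm:stab}).
\end{itemize}
Both the information set and the decoder differ from those in \cite{fm}, so we make no claim about the conjectures under SC decoding. Our powers of $\log n$ are large, and the results are asymptotic.

The idea is as follows. In a group of $\nu$ workers, the number of stragglers fluctuates by about $\sqrt\nu$. At the corresponding depth of the polarization tree we leave about $\sqrt\nu\,\polylog n$ nodes undecided. Every other node has only frozen or only information indices below it. The decoder treats the undecided nodes jointly, which costs $\nu\polylog n$ operations and passes the surplus or deficit of each group to the next scale. The difficulty is to show that no equation is wasted, or nearly wasted, along the way. For this we follow the orthogonal projector onto what is still unknown, and prove that all its entries stay close to those of a multiple of the identity.

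Several ingredients come from elsewhere. The elimination order is that of nested dissection \cite{george}. Erasure codes on a hierarchy of groups appear in \cite{el}, pruned polarization trees in \cite{wd}, and short outer codes for polar codes in \cite{tv}. Our projector updates are the conditioning formulas for determinantal measures \cite{lyons}. The comparison with a Schur complement through a matrix martingale is due to Kyng and Sachdeva \cite{ks}, and the entrywise estimates are in the spirit of the flow method of \cite{vsw}.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

The master wants $k$ results $u_1,\dots,u_k$, which are vectors of equal size. The job is linear, so for a generator matrix $G\in\R^{n\times k}$ worker $j$ can be made to return $c_j=(Gu)_j$. A \emph{vector operation} adds two such vectors or multiplies one by a scalar. A \emph{scalar operation} is an arithmetic operation on real numbers. All our maps act separately on each coordinate of the results, so we write $u\in\R^k$ and $c\in\R^n$. We denote by $G_S$ the rows of $G$ indexed by $S$.

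As in \cite{sjm,fm}, the run times $T_j$ are independent, with $\mathbb P(T_j>t)=e^{-\mu_{\rm s}(kt-1)}$ for $t\ge1/k$. The finishing order is uniform and independent of the sorted times $T_{(1)}\le\dots\le T_{(n)}$, and
\begin{equation}\label{eq:spacing}
\E[T_{(j+1)}-T_{(j)}]=\frac{1}{\mu_{\rm s}k(n-j)},\qquad 1\le j<n.
\end{equation}
The average execution time $T_{\rm avg}$ is the expected time at which the master holds a set of answers that it can decode. Its least possible value is $T^{\rm MDS}_{\rm avg}=\E T_{(k)}$.

Fix $R_0\in(0,1/2)$. We assume that $n=2^m$ is sufficiently large in terms of $R_0$, and that $R=k/n\in[R_0,1-R_0]$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on $R_0$. We use a reliability parameter $\lambda$, and set
\begin{equation}\label{eq:par}
\ln^2n\le\lambda\le n^{1/200},\qquad \kappa=\lambda^{-16},\qquad \epsilon=1-R,\qquad \sigma=\epsilon(1-\epsilon).
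\end{equation}
The claims in the introduction correspond to $\lambda=\ln^2n$. Unmarked norms are Euclidean or spectral, $\circ$ is the entrywise product, and $\one$ is the all-one vector.

\subsection{Real Polar Codes}

Let $H_m$ be the $m$-th Kronecker power of $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, the kernel used in \cite{bp2}. It is symmetric and orthogonal, with entries $2^{-m/2}(-1)^{s\cdot j}$ for $s,j\in\{0,1\}^m$. Partition $\{0,1\}^m$ into an information set $\cI$, a frozen set $\cF$ and a set $\cA$ of \emph{open} indices. Let $O$ be a matrix with orthonormal columns whose rows are indexed by $\cA$. The polar code with outer code $O$ is
\begin{equation}\label{eq:code}
\{c\in\R^n:\ (H_mc)_\cF=0,\ \ (H_mc)_\cA\in\operatorname{range}(O)\}.
\end{equation}
To encode, place part of $u$ on $\cI$, multiply the rest by $O$ and place it on $\cA$, and apply $H_m$. The resulting $G$ has orthonormal columns. If $\cA=\emptyset$, the code is a \emph{plain} polar code, and $G$ consists of $k$ columns of $H_m$.

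\subsection{Shortening and Puncturing}

Let $V\subset\R^\cA$ be a subspace and let $z\in\cA$. A subscript $-z$ denotes deletion of the coordinate $z$. \emph{Shortening} at $z$ gives the space $\{v_{-z}:v\in V,\,v_z=0\}$, and \emph{puncturing} gives $\{v_{-z}:v\in V\}$.

\begin{lemma}[Update of the projector]\label{lem:upd}
Let $Q$ be the orthogonal projector onto $V$, let $q=(Q_{xz})_{x\ne z}$, and suppose that $0<Q_{zz}<1$. The projector onto the new space is
\begin{equation}\label{eq:upd}
Q'=Q_{-z,-z}+\theta qq^\T,\qquad
\theta=\begin{cases}-1/Q_{zz}&\text{for shortening},\\ 1/(1-Q_{zz})&\text{for puncturing}.\end{cases}
\end{equation}
Shortening lowers the dimension by one, and puncturing preserves it.
\end{lemma}

\begin{IEEEproof}
The space $\{v\in V:v_z=0\}$ is the orthogonal complement of $Qe_z$ in $V$, and $\|Qe_z\|^2=Q_{zz}$. This proves the first case. Puncturing $V$ amounts to shortening $V^\perp$, so the second case is the first one applied to $I-Q$.
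\end{IEEEproof}

If $Q_{zz}\in\{0,1\}$, then $q=0$ and both operations give $Q'=Q_{-z,-z}$.

\subsection{Concentration}

We use Hoeffding's inequality and the following form of the matrix Freedman inequality \cite[Theorem 1.2]{freedman}.

\begin{lemma}[Freedman's inequality]\label{lem:fr}
Let $X_1,X_2,\dots$ be an adapted sequence of symmetric matrices of order at most $n$, with $\|X_s\|\le U$. Let $\E_{s-1}$ denote expectation given the past, and fix $W>0$. With probability at least $1-2ne^{-4\lambda}$, every $t$ with $\|\sum_{s\le t}\E_{s-1}X_s^2\|\le W$ satisfies
\[
\Big\|\sum_{s\le t}(X_s-\E_{s-1}X_s)\Big\|\le12\big(\sqrt{W\lambda}+U\lambda\big).
\]
\end{lemma}

\section{Code Construction and Decoding}\label{sec:con}

\subsection{Stages and Ambiguity Spaces}

Choose $0=m_0<m_1<\dots<m_\tau=m$ so that $M_i=2^{m_i-m_{i-1}}$ lies in $[\lambda^{66},4\lambda^{132}]$ for every $i$. Put $n_i=2^{m_i}$ and
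\[
w_0=1,\qquad w_i=\lfloor\lambda^{33}\sqrt{n_i}\rfloor\quad(0<i<\tau),\qquad w_\tau=\lfloor\lambda^{66}\rfloor .
\]
Then $\lambda^{65}\le w_i\le M_iw_{i-1}\le n$ for $i\ge1$, and $2\tau\le\lambda$.

The construction has $\tau$ stages. During stage $i$ it maintains a partition of $\{0,1\}^{m_i}$ into sets $\cI,\cF,\cA$. Before the first stage, the empty string is open. At the start of stage $i$, each string inherits the status of its prefix of length $m_{i-1}$, so $M_iw_{i-1}$ strings are open. Open strings are then moved one at a time to $\cF$ or to $\cI$, until $w_i$ are left.

A \emph{block} of level $i$ is a set of $n_i$ workers whose labels share their last $m-m_i$ bits. We identify it with $\{0,1\}^{m_i}$. It is the union of $M_i$ blocks of level $i-1$, its \emph{children}. Let $\cE$ be the set of erased workers, that is stragglers, in the block. At any moment of stage $i$, the \emph{ambiguity space} of the block is
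\begin{equation}\label{eq:amb}
V=\{(H_{m_i}f)_\cA:\ f\in\R^{n_i},\ \operatorname{supp}f\subset\cE,\ (H_{m_i}f)_\cF=0\}.
\end{equation}
We write $Q$ for its projector. At level $0$, $Q=1$ for an erased worker and $Q=0$ otherwise. Moving $z$ to $\cF$ shortens $V$ at $z$, and moving it to $\cI$ punctures $V$ at $z$.

At the start of stage $i$, write $M=M_i$ and $H=I\otimes H_{m_i-m_{i-1}}$. Let $Q^{(b)}$, for $b\in\{0,1\}^{m_i-m_{i-1}}$, be the final projectors of the children. The constraints in \eqref{eq:amb} then split over the children, so
\begin{equation}\label{eq:merge}
Q=H\Big(\bigoplus_bQ^{(b)}\Big)H,\qquad\text{that is,}\qquad
Q_{(s,t),(s',t')}=\frac1M\sum_b(-1)^{(t+t')\cdot b}\,Q^{(b)}_{ss'}.
\end{equation}

\subsection{Choice of the Information Set}

At the start of stage $i$, draw a fresh \emph{pilot} pattern by erasing each element of $\{0,1\}^{m_i}$ independently with probability $\epsilon$. Let $\pi$ be the diagonal of its projector \eqref{eq:merge}. This vector stays fixed during the stage. For the current sets $\cF$ and $\cA$, define
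\begin{equation}\label{eq:phi}
r=\epsilon n_i-|\cF|,\qquad \phi=\frac1{|\cA|}\Big(r-\sum_{x\in\cA}\pi_x\Big).
\end{equation}

\smallskip
\noindent\emph{Closing rule.} Pick $z\in\cA$ uniformly. Move it to $\cF$ with probability $\pi_z+\phi$, truncated to $[0,1]$, and to $\cI$ otherwise.
\smallskip

After the last stage, $r=n-k-|\cF|$. If $0\le r\le w_\tau$, let $O$ be an orthonormal basis of a uniformly random subspace of $\R^\cA$ of dimension $w_\tau-r$. The code \eqref{eq:code} then has dimension $k$. For any other value of $r$, the construction fails. The construction never sees the actual stragglers.

\subsection{The Decoder}

Given the set of erased workers, the decoder first computes all projectors of all blocks from \eqref{eq:upd} and \eqref{eq:merge}. For the final projector $Q$ of the top block, it computes
\begin{equation}\label{eq:X}
X=O\big((I-Q)O\big)^+,
\end{equation}
where $^+$ denotes the pseudoinverse. It reports failure if some \emph{pivot} $Q_{zz}$ equals $0$ or $1$, or if $(I-Q)O$ is not injective.

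The decoder then makes two passes. The \emph{upward pass} starts with $g=c_j$ at each worker that has answered, and with $g=0$ at the others. At the start of a stage it applies $H$ to the concatenated vectors of the children. When $z$ is closed, it computes
\begin{equation}\label{eq:up}
g'=Bg:=g_{-z}+\theta g_zq.
\end{equation}
The \emph{downward pass} starts from $v=Xg$ at the top and visits the same steps in reverse. It undoes the closing of $z$ by
\begin{equation}\label{eq:down}
v=B^\T v'+\theta g_ze_z,\qquad\text{that is,}\qquad v_{-z}=v',\quad v_z=\theta(g_z+q^\T v').
\end{equation}
It undoes the start of a stage by applying $H$ and splitting the result among the children. At level $0$ it holds a vector $\hat c\in\R^n$, and it outputs $G^\T\hat c$.

\begin{lemma}[Correctness and complexity]\label{lem:dec}
Unless it reports failure, the decoder outputs $u$. It uses at most $n\lambda^{200}$ vector operations, after at most $n^{3/2}\lambda^{300}$ scalar operations that depend only on the set of erased workers. Encoding uses $O(n\log n)$ vector operations.
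\end{lemma}

\begin{IEEEproof}
For a block of level $i$, let $\tilde c$ be the restriction of $c$ to the block, and put $v=(H_{m_i}\tilde c)_\cA$. If $z$ is moved to $\cF$, then all its extensions are frozen. The corresponding coefficients of $H_mc$ form an invertible transform of the numbers $v_z$ of the various blocks, so $v_z=0$ in every block.

We claim that $g=(I-Q)v$ throughout the upward pass. This holds at level $0$ and is preserved by \eqref{eq:merge}. If it holds before $z$ is closed, then
\begin{equation}\label{eq:gz}
g_z+q^\T v_{-z}=(1-Q_{zz})v_z,\qquad
g_{-z}+\theta g_zq=(I-Q')v_{-z}+\big(\theta(1-Q_{zz})-1\big)v_zq.
\end{equation}
In both cases of \eqref{eq:upd} we have $\theta(1-Q_{zz})v_z=v_z$, which proves the claim. At the top, $v\in\operatorname{range}(O)$, so $Xg=v$. The first identity in \eqref{eq:gz} shows that \eqref{eq:down} returns the true $v_z$. Hence $\hat c=c$.

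A block of level $i$ starts with $N_i=M_iw_{i-1}$ open strings. It costs $O(N_i^2)$ vector operations and $O(N_i^3)$ scalar operations. There are $n/n_i$ such blocks, and $N_i^2\le M_i\lambda^{66}n_i\le4\lambda^{198}n_i$. Summing over $i\le\tau\le\lambda$ gives the two bounds. Finally, applying $G$ or $G^\T$ costs $O(n\log n+w_\tau^2)=O(n\log n)$.
\end{IEEEproof}

The same count shows that the projectors of the pilots, and hence the information set, are found with $n^{3/2}\lambda^{O(1)}$ scalar operations.

\section{Average Execution Time}\label{sec:avg}

We will show that all pivots stay close to $\epsilon$. Closing a coordinate $z$ changes $Q_{xx}$ by $\theta Q_{xz}^2$. We therefore need the graph with edge weights $Q_{xz}^2$ to spread these changes evenly.

\begin{definition}[Laplacian of a projector]
For a projector $Q$ of order $N$, with diagonal part $\diag(Q)$, let
\[
L(Q)=\frac1\sigma\big(\diag(Q)-Q\circ Q\big),\qquad
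\gamma(Q)=\Big\|L(Q)-I+\frac1N\one\one^\T\Big\|.
\]
\end{definition}

Since $Q^2=Q$, the matrix $L(Q)$ is the Laplacian of the graph with weights $Q_{xy}^2/\sigma$. At level $0$ we have $\gamma=0$. The next lemma is the main estimate, and it is proved in the appendix. It lets us close all but $\lambda^{65}$ coordinates, although the entries are only assumed to be polynomially small in $\lambda$.

\begin{lemma}[Evolution within a stage]\label{lem:flow}
Let $Q_0$ be a projector on $\R^\cA$, let $\pi\in\R^\cA$ and $r\in\R$, and let $w$ be an integer with $\lambda^{65}\le w\le|\cA|\le n$. Assume that
\begin{itemize}
\item[(A1)] $|(Q_0)_{xy}-\pi_x1_{\{x=y\}}|\le\kappa^2$ for all $x,y$;
\item[(A2)] $|\pi_x-\epsilon|\le\lambda\kappa$ for all $x$;
\item[(A3)] $\gamma(Q_0)\le\lambda^4\kappa$;
\item[(A4)] $|\tr Q_0-r|\le\kappa^2w$.
\end{itemize}
Apply the closing rule until $w$ coordinates are left. Here $r$ decreases by one whenever a coordinate is frozen, and $\phi$ is as in \eqref{eq:phi}. With probability at least $1-e^{-3\lambda}$, every state $(Q,\phi)$ of this process satisfies
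\begin{equation}\label{eq:reg}
\max_{x,y}|Q_{xy}-\pi_x1_{\{x=y\}}|\le\kappa,\qquad|\phi|\le\kappa,\qquad\gamma(Q)\le\gamma(Q_0)+\lambda^3\kappa.
\end{equation}
\end{lemma}

A stage thus weakens the bound on the entries from $\kappa^2$ to $\kappa$. The averaging in \eqref{eq:merge} restores it. To make this precise, call every block of level $0$ \emph{good}. Call a block of level $i\ge1$ good if
\begin{itemize}
\item its children are good,
\item all its states satisfy \eqref{eq:reg},
\item the vector $\pi$ of stage $i$ satisfies $\max_x|\pi_x-\epsilon|\le i\kappa$, and
\item its final projector has $\gamma\le2i\lambda^3\kappa$.
\end{itemize}
All pivots of a good block lie in $(0,1)$. By Lemma \ref{lem:upd} and induction,
\begin{equation}\label{eq:dim}
\tr Q=\dim V=|\cE|-|\cF|
\end{equation}
in every state of a good block, and in the initial state of a block whose children are good.

\begin{lemma}[The top block is good]\label{lem:good}
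Let $\cE$ be a uniformly random set of $n-k$ workers, independent of the construction. The top block is good with probability at least $1-e^{-2\lambda}$, taken over both $\cE$ and the construction.
\end{lemma}

\begin{IEEEproof}
First let the workers be erased independently with probability $\epsilon$. For $i<\tau$, let $f_i$ be the probability that a given block of level $i$ is not good. Let $f_\tau$ be the probability that $|\cE|=n-k$ and the top block is not good. We will show that
\begin{equation}\label{eq:rec}
f_i\le2M_if_{i-1}+2e^{-3\lambda},\qquad f_0=0.
\end{equation}

Condition on the first $i-1$ stages of the construction. The projectors of the $M=M_i$ children of the block and of the $M$ children of the pilot are then independent and identically distributed. Let $\bar Q$ be their mean. Translating the erasure pattern of a child by $a$ preserves its law. By \eqref{eq:amb}, it multiplies $Q^{(b)}_{ss'}$ by $(-1)^{(s+s')\cdot a}$. Hence $\bar Q$ is diagonal, and the projector $Q_0$ given by \eqref{eq:merge} has mean $\bar Q\otimes I$. Define
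\[
Z_a=\frac1M\sum_bQ^{(b)}\circ Q^{(b+a)},\qquad a\in\{0,1\}^{m_i-m_{i-1}}.
\]
With probability at least $1-e^{-3\lambda}$, the following three statements hold.
\begin{enumerate}
\item Every entry of $Q_0$, and of the projector of the pilot, is within $\kappa^2/2$ of its mean. This follows from Hoeffding's inequality, since each entry is an average of $M$ independent variables in $[-1,1]$ and $M\kappa^4\ge\lambda^2$.
\item We have $\|Z_a-\bar Q^2\|\le\kappa^2$ for every $a\ne0$. Indeed, $Z_a$ is an average of $M/2$ independent matrices of norm at most $1$ and mean $\bar Q\circ\bar Q=\bar Q^2$. Lemma \ref{lem:fr} bounds the deviation by $C\sqrt{\lambda/M}\le\kappa^2$.
\item If $i<\tau$, the number of erasures in the block is within $\kappa^2w_i$ of $\epsilon n_i$. This is again Hoeffding's inequality, since $\kappa^2w_i\ge\lambda\sqrt{n_i}/2$.
\end{enumerate}
Suppose also that all $2M$ children are good. This fails with unconditional probability at most $2Mf_{i-1}$. We now check the assumptions of Lemma \ref{lem:flow}.

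Statement 1 gives (A1). If $i=1$, then $\bar Q=\epsilon$, so $|\pi_x-\epsilon|\le\kappa$. If $i>1$, then $\pi_x$ is an average of diagonal entries of good children, so $|\pi_x-\epsilon|\le i\kappa$. This gives (A2). By \eqref{eq:dim}, $\tr Q_0-r$ is the number of erasures in the block minus $\epsilon n_i$. Thus (A4) follows from Statement 3 if $i<\tau$, and from $|\cE|=n-k$ if $i=\tau$.

For (A3), squaring the entries in \eqref{eq:merge} gives $Q_0\circ Q_0=H(\bigoplus_aZ_a)H$. Also $\diag(Q_0)=\Delta\otimes I$, where $\Delta=M^{-1}\sum_b\diag(Q^{(b)})$. Therefore
\[
HL(Q_0)H=\bigoplus_a\frac{\Delta-Z_a}{\sigma}.
\]
The vector $H\one$ is constant on the summand $a=0$ and vanishes on the others. That summand equals $M^{-1}\sum_bL(Q^{(b)})$, so it contributes at most $\max_b\gamma(Q^{(b)})$ to $\gamma(Q_0)$. Every other summand is within $C\kappa^2$ of $\bar Q(I-\bar Q)/\sigma$, and hence within $C\lambda\kappa$ of $I$. Thus
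\[
\gamma(Q_0)\le\max\{2(i-1)\lambda^3\kappa,\ C\lambda\kappa\}\le(2i-1)\lambda^3\kappa\le\lambda^4\kappa.
\]

The closing rule uses randomness that is independent of the erasures. By Lemma \ref{lem:flow}, the block is therefore good except with a further probability $e^{-3\lambda}$. This proves \eqref{eq:rec}, and hence $f_\tau\le2\tau2^\tau ne^{-3\lambda}\le n^3e^{-3\lambda}$. Finally, $n-k$ is the most likely value of $|\cE|$, so it has probability at least $1/(n+1)$. Conditioning on this value proves the lemma.
\end{IEEEproof}

\begin{theorem}[Decoding from $k$ workers]\label{thm:main}
Let $k/n\in[R_0,1-R_0]$, let $n=2^m$ be sufficiently large, and let $\lambda$ satisfy \eqref{eq:par}. With probability at least $1-e^{-\lambda}$, the construction returns a real $(n,k)$ polar code, with an outer code of length at most $\lambda^{66}$, that has the following property. For all but a fraction $e^{-\lambda}$ of the sets $S$ of $k$ workers, the decoder recovers every message from the answers in $S$, at the cost given in Lemma \ref{lem:dec}.
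\end{theorem}

\begin{IEEEproof}
Call $S$ good if the top block is good when the complement of $S$ is erased. By Lemma \ref{lem:good} and Markov's inequality, with probability at least $1-e^{-\lambda}$ the stages of the construction make all but a fraction $e^{-\lambda}$ of the sets good. For a good $S$, all pivots lie in $(0,1)$, and \eqref{eq:dim} gives $\dim V=r$ at the top. In particular $0\le r\le w_\tau$, so the construction does not fail. A uniformly random subspace of dimension $w_\tau-r$ almost surely meets each of these finitely many spaces $V$ only in $0$. Thus $(I-Q)O$ is injective for every good $S$.
\end{IEEEproof}

\begin{cor}[Gap to MDS codes]\label{cor:gap}
The code of Theorem \ref{thm:main} satisfies
\[
0\le nT_{\rm avg}-nT_{\rm avg}^{\rm MDS}\le\frac{1+\ln n}{\mu_{\rm s}R}\,e^{-\lambda}.
\]
\end{cor}

\begin{IEEEproof}
The master runs the decoder on the first $k$ answers. If it reports failure, the master waits for all workers and applies $G^\T$. Failure depends only on the finishing order, and it has probability at most $e^{-\lambda}$. By \eqref{eq:spacing}, $\E[T_{(n)}-T_{(k)}]\le(1+\ln n)/(\mu_{\rm s}k)$.
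\end{IEEEproof}

With $\lambda=\ln^2n$, the gap is superpolynomially small and decoding takes $n\polylog n$ vector operations. With $\lambda=n^\alpha$ for a small $\alpha>0$, the gap is stretched-exponentially small and decoding takes $n^{1+200\alpha}$ vector operations.

\begin{cor}[Plain polar codes]\label{cor:plain}
Let $k/n\in[R_0,1-R_0]$, let $n=2^m$ be sufficiently large, and let $\lambda=\ln^2n$. There is a plain real $(n,k)$ polar code, decodable at the cost given in Lemma \ref{lem:dec}, with
\[
nT_{\rm avg}-nT_{\rm avg}^{\rm MDS}\le\frac{C\ln^{132}n}{\mu_{\rm s}\,n}.
\]
\end{cor}

\begin{IEEEproof}
Let $w=\lfloor\lambda^{66}\rfloor$, and apply Theorem \ref{thm:main} with dimension $k+w$ and with $R_0/2$ in place of $R_0$. The outer code carries at most $w$ dimensions, so $|\cI|\ge k$. Any $k$ indices of $\cI$ define a plain polar subcode. The same decoder recovers it from the first $k+w$ answers, except with probability $e^{-\lambda}$. By \eqref{eq:spacing}, $n\E[T_{(k+w)}-T_{(k)}]\le Cw/(\mu_{\rm s}n)$. Failures are handled as in Corollary \ref{cor:gap}.
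\end{IEEEproof}

\section{Numerical Stability}\label{sec:stab}

Bounded pivots do not by themselves prevent errors from growing over many steps. We show that the steps \eqref{eq:up} preserve squared norms on average, up to a negligible factor.

We use the following model of rounding. An \emph{$\eta$-perturbed run} of the decoder is a run on a message with $\|u\|\le1$ in which every answer has an error of at most $\eta$. In addition, every step that produces a matrix $Q$ or $X$, a vector $g$ or $v$, or the output is evaluated on its computed inputs and then suffers an arbitrary error of norm at most $\eta$. The matrices $Q$ are stored as symmetric matrices.

\begin{theorem}[Conditioning and rounding]\label{thm:stab}
In the setting of Theorem \ref{thm:main}, with probability at least $0.9$ the construction returns a code that satisfies its conclusion together with the following. Let $S$ be a uniformly random set of $k$ workers. For every $\delta\in(0,1)$, with probability at least $1-\delta-e^{-\lambda}$ over $S$,
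\begin{itemize}
\item[(i)] the condition number of $G_S$ is at most $C\delta^{-2}n\ln n$;
\item[(ii)] every $\eta$-perturbed run with $\eta\le(n/\delta)^{-C}$ returns $u$ with an error of norm at most $(n/\delta)^C\eta$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Fix $S$. Let $\chi$ be the indicator that $S$ is good, and take expectations over the construction. The states of all blocks form a tree with at most $3n$ nodes, whose leaves are the workers and whose root is the final state. If $\nu'$ lies on the path from $\nu$ to the root, let $B_{\nu'\nu}$ be the linear map by which the upward pass carries a vector from $\nu$ to $\nu'$.

\emph{Step 1: the upward maps.} Follow a standard basis vector $f$ from a node $\nu$ to the root. The start of a stage acts on it isometrically. Consider a state with $N$ open strings in which (A2) and \eqref{eq:reg} hold. Then \eqref{eq:up} gives
\[
\|Bf\|^2-\|f\|^2=\big(\theta^2Q_{zz}(1-Q_{zz})-1\big)f_z^2+2\theta f_z\big((Q-\diag(Q))f\big)_z .
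\]
Both $Q_{zz}$ and the freezing probability equal $\epsilon+O(\lambda\kappa)$. Hence $\E[\theta\mid z]=O(\lambda\kappa)$ and $\E[\theta^2\mid z]=1/\sigma+O(\lambda\kappa)$. Averaging over $z$ and using $\|Q-\diag(Q)\|\le1$, we obtain, conditionally on the past,
\[
\E\|Bf\|^2\le\Big(1+\frac{C\lambda\kappa}N\Big)\|f\|^2,\qquad\E f_z^2=\frac{\|f\|^2}N .
\]
Along a path, $\sum1/N\le\sum_i\ln(M_iw_{i-1}/w_i)\le\ln n$. Replace $f$ by $0$ at the first state in which (A2) or \eqref{eq:reg} fails. This has no effect when $\chi=1$, and it gives
\begin{equation}\label{eq:transfer}
\E\big[\chi\|B_{\nu'\nu}f\|^2\big]\le2,\qquad
\E\Big[\chi\sum_{\nu'}(B_{\nu'\nu}f)_{z(\nu')}^2\Big]\le2\ln n.
\end{equation}
The sum runs over the nodes $\nu'$ of the path at which a string $z(\nu')$ is closed.

\emph{Step 2: the outer code.} Condition on all stages, and suppose that $\chi=1$. Let $Z$ be an orthonormal basis of $V^\perp$ at the root. Realize $\operatorname{range}(O)$ as the range of a standard Gaussian matrix $\Gamma$. Then
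\[
X=\Gamma(Z^\T\Gamma)^{-1}Z^\T=ZZ^\T+Q\Gamma(Z^\T\Gamma)^{-1}Z^\T .
\]
The matrices $Q\Gamma$ and $Z^\T\Gamma$ are independent. For a fixed unit vector $e$, the norm $\|(Z^\T\Gamma)^{-1}e\|$ is distributed as $1/|\mathcal N(0,1)|$. Consequently, for fixed $f$ and $f'$, the variable $f^\T(X-ZZ^\T)f'$ is Cauchy with scale at most $\|f\|\|f'\|$. It follows that $\E|f^\T Xf'|^{1/2}\le C(\|f\|\|f'\|)^{1/2}$.

Let $\zeta,\zeta'$ be independent standard Gaussian vectors. For any matrix $A$, the variable $\zeta^\T A\zeta'$ has second moment $\|A\|_F^2$ and fourth moment at most $9\|A\|_F^4$. H\"older's inequality gives $\|A\|_F^{1/2}\le C\,\E|\zeta^\T A\zeta'|^{1/2}$. Taking $f=\Psi\zeta$ and $f'=\Psi\zeta'$, we conclude that every fixed matrix $\Psi$ satisfies
\begin{equation}\label{eq:cauchy}
\E\|\Psi^\T X\Psi\|_F^{1/2}\le C\|\Psi\|_F .
\end{equation}

\emph{Step 3: the condition number.} Let $g^0\in\R^n$ be the input of the upward pass. Write $\psi_\nu^\T g^0$ for the entry $g_{z(\nu)}$ at the node $\nu$, and $\Psi g^0$ for the vector at the root. Unrolling \eqref{eq:down} gives $\hat c=\mathsf Dg^0$, where
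\[
\mathsf D=\sum_\nu\theta_\nu\psi_\nu\psi_\nu^\T+\Psi^\T X\Psi .
\]
Summing \eqref{eq:transfer} over the leaves gives $\E[\chi\sum_\nu\|\psi_\nu\|^2]\le2n\ln n$ and $\E[\chi\|\Psi\|_F^2]\le2n$. Also $|\theta_\nu|\le C$ when $\chi=1$. Let $\Lambda$ be the largest of $n$, $\|X\|$ and all the norms $\|B_{\nu'\nu}\|$. By \eqref{eq:transfer}, $\E[\chi\max\|B_{\nu'\nu}\|^2]\le18n^3$. Applying \eqref{eq:cauchy} to $\Psi$ and to the identity, we get
\[
\E\big[\chi\|\mathsf D\|^{1/2}\big]\le C\sqrt{n\ln n},\qquad\E\big[\chi\Lambda^{1/2}\big]\le Cn .
\]
Now average over $S$. By Markov's inequality, with probability at least $0.9$ the code has at most a fraction $e^{-\lambda}$ of sets that are not good, and it satisfies these two bounds with a larger $C$ and with the expectation taken over $S$ alone. For such a code, with probability at least $1-\delta-e^{-\lambda}$ the set $S$ is good and
\[
\|\mathsf D\|\le C\delta^{-2}n\ln n,\qquad\Lambda\le C\delta^{-2}n^2.
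\]
Since $\|G_S\|\le1$ and $\|u\|=\|c\|\le\|\mathsf D\|\,\|G_Su\|$, part (i) follows.

\emph{Step 4: rounding.} The derivative of the map \eqref{eq:upd} at $Q$ is $Y\mapsto BYB^\T$. The remainder is $O(\|Y\|^2)$ for small $Y$, because the pivot is bounded away from $0$ and $1$. The map \eqref{eq:merge} is linear and acts on each child by a conjugation of the same kind. Thus, if all earlier projectors have error at most $\eta_1$, the next one has error at most $3n\Lambda^2(\eta+C\eta_1^2)$. By induction, all of them have error at most $\eta_1:=6n\Lambda^2\eta$, provided that $C\eta_1^2\le\eta$. The least singular value of $(I-Q)O$ is at least $1/\Lambda$, so $X$ has error at most $C\Lambda^2\eta_1$.

By the proof of Lemma \ref{lem:dec}, all exact vectors $v$ and $g$ have norm at most $1$. As long as the computed ones have norm at most $2$, each vector step differs by at most $C\Lambda^2\eta_1$ from the same step with exact coefficients. Such an error reaches a later vector through a sum of at most $3n$ products. Each product contains at most two of the maps $B_{\nu'\nu}$ or their transposes, and at most one factor $\theta$ or $X$. Hence every vector, and the output, has error at most $Cn^2\Lambda^5\eta_1$. For $\eta\le(n/\delta)^{-C}$ this is at most $1$ and $C\eta_1^2\le\eta$, which closes both inductions and proves (ii).
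\end{IEEEproof}

Both conclusions pass to subcodes. The plain code of Corollary \ref{cor:plain} can therefore be chosen to satisfy them, with $S$ a random set of $k+\lfloor\ln^{132}n\rfloor$ workers.

\section{Conclusion}

Over the reals, the scaling exponent of SC decoding does not limit polar coded computing. For linear jobs with random stragglers and a fixed rate, the $2\times2$ Hadamard kernel admits an information set with gap $(\polylog n)/n$ to MDS codes. An outer code of polylogarithmic length makes the gap superpolynomially small. In both cases the decoder performs $n\polylog n$ operations on the answers and typically loses $O(\log n)$ bits. Its scalar work, $n^{3/2}\polylog n$, is dominated by these operations once each answer has $\sqrt n\,\polylog n$ entries. It remains open to make the scalar work quasi-linear, to choose the information set deterministically, and to bring the logarithmic factors down to a practical size.

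\appendix[Proof of Lemma \ref{lem:flow}]

Call a state \emph{regular} if it satisfies \eqref{eq:reg}. By (A1) and (A4), we have $|\phi|\le2\kappa^2$ initially, so the initial state is regular. Stop the process at the first irregular state, and set all later increments to zero. Every step then starts from a regular state, and the bounds below hold up to and including the stopping time. We will see that they imply regularity, so the process is never stopped.

We apply Lemma \ref{lem:fr} at most $n^3$ times and assume that its conclusion always holds. This event has probability at least $1-2n^4e^{-4\lambda}\ge1-e^{-3\lambda}$. Below, $N$ is the current number of coordinates, a prime marks the next state, and $\E$ is conditional on the past. Summed over all steps, $\sum1/N\le\ln n\le\lambda$. A quantity indexed by $x$ is followed only while $x$ is open. Its increments, as written below, vanish for $z=x$, so we may average them over all $z$.

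Define
\[
J=\frac{Q-\diag(Q)}{\sqrt\sigma},\qquad P=J\circ J,\qquad
d_x=\sum_yP_{xy}=\frac{Q_{xx}(1-Q_{xx})}\sigma,\qquad a_x=\frac{Q_{xx}-\pi_x}{\sqrt\sigma}.
\]
Then $L:=L(Q)=\diag(d)-P$ and $\|J\|\le C$. In a regular state, $|J_{xy}|$ and $|a_x|$ are at most $C\kappa$, and $d_x=1+O(\lambda\kappa)$. For the chosen coordinate $z$, put
\[
j=Je_z,\qquad p=Pe_z,\qquad D=\diag(j),\qquad\xi=\theta\sqrt\sigma .
\]
By \eqref{eq:upd},
\begin{equation}\label{eq:step}
J'_{xy}=J_{xy}+\xi j_xj_y\quad(x\ne y),\qquad a'_x=a_x+\xi p_x .
\end{equation}
The probability $\pi_z+\phi=\epsilon+O(\lambda\kappa)$ is not truncated, so
\begin{equation}\label{eq:xi}
|\xi|\le C,\qquad\E[\xi\mid z]=\frac{a_z-\phi/\sqrt\sigma}{d_z}=O(\kappa),\qquad
\E[\xi^2\mid z]=\frac1{d_z}+O(\lambda\kappa).
\end{equation}

\emph{Step 1: the mean of the diagonal.} By \eqref{eq:phi},
\[
\phi'-\phi=\frac{\pi_z+\phi-1_{\{z\text{ is frozen}\}}}{N-1},
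\]
which has mean zero. Lemma \ref{lem:fr}, with $U=1/w$ and $W=2/w$, bounds the total change by $C\sqrt{\lambda/w}\le C\kappa^2$. By Lemma \ref{lem:upd}, the difference $\tr Q-r$ never changes. The mean $\bar a$ of $a$ satisfies $\sqrt\sigma\,\bar a=\phi+(\tr Q-r)/N$. Together with (A4), this gives
\begin{equation}\label{eq:mean}
|\phi|+|\bar a|\le C\kappa^2 .
\end{equation}

\emph{Step 2: the Laplacian.} Pad all matrices with zeros on the closed coordinates. The Schur complement $L-Le_ze_z^\T L/d_z$ is the Laplacian with weights $P_{xy}+p_xp_y/d_z$. By \eqref{eq:step}, $L'$ has weights $P_{xy}+2\xi j_xJ_{xy}j_y+\xi^2p_xp_y$. Hence
\begin{equation}\label{eq:schur}
L'=L-\frac{Le_ze_z^\T L}{d_z}+E,\qquad
E=2\xi\big(\diag(j\circ Jj)-DJD\big)+\Big(\xi^2-\frac1{d_z}\Big)\big(d_zD^2-pp^\T\big),
\end{equation}
and $E\one=0$. The identity $Q^2=Q$ gives
\begin{equation}\label{eq:ward}
(Jj)_x=j_x\,\frac{1-Q_{xx}-Q_{zz}}{\sqrt\sigma}\qquad(x\ne z).
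\end{equation}
Since also $p=Dj$, we can write $E=D\big(\xi Y_1+(\xi^2-1/d_z)Y_2\big)D$, where $Y_1,Y_2$ are symmetric, have norm at most $C$, and do not depend on $\xi$. Moreover $\|D\|\le C\kappa$, and the sum of $D^2$ over all choices of $z$ is $\diag(d)\preceq2I$. With \eqref{eq:xi}, this yields
\[
\|E\|\le C\kappa^2,\qquad\|\E E\|\le\frac{C\lambda\kappa}N,\qquad\|\E E^2\|\le\frac{C\kappa^2}N .
\]
By Lemma \ref{lem:fr}, the sum $\Sigma$ of all matrices $E$ so far has norm at most $C\lambda^2\kappa\le\lambda^3\kappa$.

Iterating \eqref{eq:schur} gives $L=L(Q_0)+\Sigma-\sum_sl_sl_s^\T$. Here $l_s$ is supported on the coordinates that were open before step $s$, and it is nonzero at the coordinate closed in that step. Let $f$ be a vector with mean zero on the currently open coordinates, and put $\gamma_*=\gamma(Q_0)+\lambda^3\kappa$. Extending $f$ by zero shows that $f^\T Lf\le(1+\gamma_*)\|f\|^2$. Alternatively, go through the steps backwards and extend $f$ to a vector $\tilde f$ that is orthogonal to every $l_s$. Since $(L(Q_0)+\Sigma)\one=0$,
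\[
f^\T Lf=\tilde f^\T\big(L(Q_0)+\Sigma\big)\tilde f\ge(1-\gamma_*)\min_{t\in\R}\|\tilde f-t\one\|^2\ge(1-\gamma_*)\|f\|^2 .
\]
Thus
\begin{equation}\label{eq:gamma}
\gamma(Q)\le\gamma(Q_0)+\lambda^3\kappa .
\end{equation}

We record two facts about regular states. First, $\|P-\one\one^\T/N\|\le3\lambda^4\kappa$. Second, $I-L/2$ is a symmetric stochastic matrix whose norm on $\one^\perp$ is at most $3/4$. In the series
\[
L^+=\frac12\sum_{t\ge0}\Big(\big(I-L/2\big)^t-\frac1N\one\one^\T\Big),
\]
the term $t$ therefore has $\ell^\infty$ operator norm at most $\min\{2,\sqrt N(3/4)^t\}$. Hence, for every $f$,
\begin{equation}\label{eq:green}
\|L^+f\|_\infty\le C\ln n\,\|f\|_\infty\le\lambda\|f\|_\infty .
\end{equation}

\emph{Step 3: fourth moments of the rows.} Let $\beta_x=\|Pe_x\|^2=\sum_yJ_{xy}^4$. By (A1), $\beta_x\le C\kappa^4$ initially. In one step, each remaining off-diagonal entry $P_{xy}$ changes by $2\xi J_{xz}J_{xy}J_{yz}+\xi^2P_{xz}P_{yz}$, and the entry $P_{xz}$ is dropped. Put $f_y=J_{xy}^3$, so that $\|f\|\le C\kappa^2$. Expanding the square and using $\|p\|^2\le C\kappa^2$, we get
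\[
\beta_x'-\beta_x\le Y:=4\xi J_{xz}(Jf)_z+CP_{xz}\big((P^2)_{xz}+\kappa^4\big).
\]
Since $(P^2)_{xz}\le C\kappa^2$ and $\|Jf\|\le C\kappa^2$, we have $|Y|\le C\kappa^3$ and $\E Y^2\le C\kappa^6/N$. By \eqref{eq:xi} and the Cauchy--Schwarz inequality, $\E Y\le C(\kappa^3+(P^3)_{xx})/N$. The first fact above gives
\[
(P^3)_{xx}=(Pe_x)^\T P(Pe_x)\le\frac{d_x^2}N+3\lambda^4\kappa\,\|Pe_x\|^2\le C\lambda^4\kappa^3,
\]
where we used $1/N\le\kappa^4$ and $\|Pe_x\|^2\le C\kappa^2$. Lemma \ref{lem:fr}, applied to the variables $Y$, now gives
\begin{equation}\label{eq:beta}
\beta_x\le C\lambda^5\kappa^3\qquad\text{for every open }x.
\end{equation}

\emph{Step 4: the diagonal.} By \eqref{eq:step} and \eqref{eq:xi}, the drift of $a$ is about $Pa/N$. A direct estimate would lose a constant factor whenever $N$ halves. We avoid this by following $L^+a$.

Split the steps into at most $\lambda$ \emph{windows}, in each of which $N$ falls by a factor of at most $2$. At the start of a window put $h=L^+a$, so that $\|h\|_\infty\le C\lambda\kappa$ by \eqref{eq:green}. Keep $h$ fixed during the window, restricted to the open coordinates, and let $\rho=a-Lh$. At the start of the window, $\rho=\bar a\one$. By \eqref{eq:step} and \eqref{eq:schur},
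\begin{equation}\label{eq:rho}
\rho_x'-\rho_x=P_{xz}\Big(\xi-\frac{(Lh)_z}{d_z}\Big)-(Eh)_x .
\end{equation}
Given $z$, the first term has mean $P_{xz}(\rho_z-\phi/\sqrt\sigma)/d_z$. Its absolute value is at most $CP_{xz}\le C\kappa^2$, so its second moment is at most $C\beta_x/N$.

For the second term, put $f_y=J_{xy}h_y$, so that $\|f\|\le C\|h\|_\infty$. Then $(DJDh)_x=J_{xz}(Jf)_z$. By \eqref{eq:ward}, each of the other three matrices in $E$ contributes $O(P_{xz}\|h\|_\infty)$. Thus $(Eh)_x=\xi\alpha_z+(\xi^2-1/d_z)\tilde\alpha_z$, where $\alpha$ and $\tilde\alpha$ are determined by the past. Both vectors have $\ell^1$ norm at most $C\|h\|_\infty$ and $\ell^2$ norm at most $C\kappa\|h\|_\infty$. With \eqref{eq:xi}, this gives
\[
|(Eh)_x|\le C\lambda\kappa^2,\qquad|\E(Eh)_x|\le\frac{C\lambda^2\kappa^2}N,\qquad\E(Eh)_x^2\le\frac{C\lambda^2\kappa^4}N .
\]

Within a window, $\sum1/N\le1$. By \eqref{eq:beta} and Lemma \ref{lem:fr}, the martingale part of \eqref{eq:rho} sums to at most $C\lambda^3\kappa^{3/2}$ in absolute value. By \eqref{eq:mean}, the drift is at most $C(\|\rho\|_\infty+\lambda^2\kappa^2)/N$ in absolute value, and $\|\rho\|_\infty\le C\kappa^2$ at the start. The discrete Gronwall inequality gives
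\[
\|\rho\|_\infty\le C\lambda^3\kappa^{3/2}
\]
throughout the window.

Write $\osc h=\max h-\min h$. The vector used in the next window is $L^+a=L^+\rho+L^+Lh$, and $L^+Lh$ differs from $h$ by a constant. By \eqref{eq:green}, $\osc h$ therefore grows by at most $C\lambda^4\kappa^{3/2}$ per window. In the first window it is at most $C\lambda\kappa^2$, by (A1). Since $\|Lh\|_\infty\le C\osc h$, we conclude that
\begin{equation}\label{eq:diag}
\|a\|_\infty\le\|\rho\|_\infty+C\osc h\le C\lambda^5\kappa^{3/2}.
\end{equation}

\emph{Step 5: the off-diagonal entries.} The increment of $J_{xy}$ is $\xi J_{xz}J_{zy}$, which is at most $C\kappa^2$ in absolute value. By \eqref{eq:xi}, \eqref{eq:mean}, \eqref{eq:diag} and the Cauchy--Schwarz inequality, its mean is at most $C\lambda^5\kappa^{3/2}/N$ in absolute value. By \eqref{eq:beta}, its second moment is at most $C\sqrt{\beta_x\beta_y}/N\le C\lambda^5\kappa^3/N$. Hence (A1) and Lemma \ref{lem:fr} give
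\begin{equation}\label{eq:off}
|J_{xy}|\le C\lambda^6\kappa^{3/2}.
\end{equation}

Since $\kappa^{1/2}=\lambda^{-8}$, the right-hand sides of \eqref{eq:mean}, \eqref{eq:diag} and \eqref{eq:off} are at most $C\kappa/\lambda^2<\kappa$. Together with \eqref{eq:gamma}, this shows that every state reached is regular. \hfill\IEEEQED

\end{document}
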